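# Image Convexity of Generalized Systems with Directionally Convex Infinite Dimensional Image

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Mastroeni proved that a generalized subconvexlike system is image convex when its closed conic extended image is not the whole space. We replace their convexity hypothesis by convexity along an admissible set of directions. For such a set, the separation theorem holds for all systems iff the directions distinguish the elements of the dual cone. The ordering cone may have empty interior: for pointwise inequalities in $L^p([0,1],\mathbb R^m)$, $1\le p<\infty$, convexity along the products of a scalar function and a constant vector is enough. We also show that, for no closed convex cone with empty interior in a separable Banach space, does convexity along an arbitrary total family of planes through a quasi interior point suffice. Applications concern vector quasi optimization problems, vector dynamic variational inequalities and differential inclusions.

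**Keywords** Image space · Generalized system · Directional convexity · Linear separation · Quasi interior

**Mathematics Subject Classification** 90C46 · 90C29 · 46A22 · 52A30

## 1 Introduction

In image space analysis [1, 2], optimality is written as the impossibility of a generalized system. Multipliers are then obtained by separating the image of the system from a convex cone. A system is called image convex when its impossibility implies such a separation.

Li and Mastroeni [3] studied this property for infinite dimensional images. They proved that a generalized subconvexlike system is image convex if the origin is not a quasi interior point of its closed conic extended image [3, Theorem 4.3]. This condition is not needed for cones with interior points nor, under a mild restriction, in finite dimension [3, Theorem 4.2]. Since the condition is necessary for separation, any improvement must concern the convexity hypothesis.

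Convexlike, subconvexlike, preconvexlike and generalized subconvexlike mappings are all nearly subconvexlike [4]: their closed conic extended image is convex. Later extensions concern quasi-nearly convex sets [5], convex sets in groups [6] and generalized separation of convex cones [7]. They also keep convexity in every direction, at least up to closure. The exact criteria in [8] and [3, Propositions 4.2 and 4.3] need no convexity, but they are conditions on the convex hull of the image.

In this paper, a conic extension of the image is only required to contain those segments between its points whose direction lies in a given set $\Delta$. The set $\Delta$ has to be *admissible* (Definition 4.2). This is the case for:

- the whole space, which gives back the two theorems of [3] in locally convex spaces;
- the range of any bilinear mapping, if it contains a nonzero interior point of the ordering cone;
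- the functions $\varphi(\cdot)z$, with $\varphi$ scalar and $z\in\mathbb R^m$, for the pointwise order of $L^p([0,1],\mathbb R^m)$, $1\le p<\infty$.

Our main result, Theorem 4.1, states that for an admissible $\Delta$ the separation theorem of [3] remains true iff $\Delta$ distinguishes the elements of the dual cone. Admissibility includes the existence of a subspace of directions that dominates the space in the given order. Theorem 4.2 shows that, for finite dimensional subspaces of separable Banach spaces, this requirement can never be relaxed to a density condition. We do not classify the sets of directions that are not admissible.

The closest earlier result is due to Kirchheim and Kristensen [9, Theorem 1.1]. They consider a real, positively homogeneous function on an open convex cone of a finite dimensional space, convex along a spanning cone of directions. They prove that it has a subgradient at every point of its domain lying in that cone of directions. The idea that homogeneity turns directional convexity into linear support is theirs, and Lemma 3.1 is a geometric counterpart of their blow-up argument. An epigraph, however, is convex on a family of planes with a common direction. The sets considered here need not have this structure, which we replace by a connectedness property of $\Delta$. They may also be infinite dimensional and have empty interior, a case in which the direct analogue of [9] fails by Theorem 4.2.

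Section 2 fixes the notation. Section 3 introduces directionally convex extensions of the image and proves a separation theorem for open conic sets. Section 4 contains the main results, and Section 5 the applications.

## 2 Preliminaries

Let $V$ be a real Hausdorff locally convex space with dual $V^*$. Subspaces carry the induced topology, and $\operatorname{int}_Z$ denotes the interior relative to a subspace $Z$. For $M\subseteq V$, put $\operatorname{cone}M:=\mathbb R_+M$, $\operatorname{cone}_+M:=\mathbb R_{++}M$ and $M^*:=\{\lambda\in V^*:\lambda\ge0\text{ on }M\}$. We call $M$ *conic* if $\operatorname{cone}_+M=M$, and *total* if $\operatorname{span}M$ is dense. A conic set need not be convex or contain $0$.

A point $x\in M$ belongs to $\operatorname{qi}M$ if $\operatorname{cl}\operatorname{cone}(M-x)=V$, and to $\operatorname{qri}M$ if this set is a subspace [10]. If $M$ is a convex cone and $\operatorname{qri}M\neq\emptyset$, then $\operatorname{qri}M$ is convex, conic and dense in $M$, and $\operatorname{qri}M+M=\operatorname{qri}M$ [3, Lemma 2.1].

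We study the generalized system
$$F(x;y)\in\mathcal H_y,\qquad x\in K,\tag{1}$$
where $y\in Y$ is a parameter, $K\ne\emptyset$, $F(\cdot;y):K\to V$, and $\mathcal H_y\subseteq V$ is nonempty, convex and conic. Put
$$\mathcal K_y:=F(K;y),\qquad \mathcal A_y:=-\operatorname{cl}\mathcal H_y,\qquad \mathcal E_y:=\mathcal K_y+\mathcal A_y .$$
The index $y$ is omitted when $y$ is fixed.

System (1) is impossible iff $\mathcal K\cap\mathcal H=\emptyset$. The sets $\mathcal K$ and $\mathcal H$ are linearly separable iff there is $\lambda\in\mathcal H^*\setminus\{0\}$ with $\lambda\le0$ on $\mathcal K$. Such a $\lambda$ is called a *separating functional*. Equivalently, $\lambda\ne0$ and $\lambda\le0$ on $\operatorname{cl}\operatorname{cone}\mathcal E$. Hence separability implies
$$0\notin\operatorname{qi}[\operatorname{cl}\operatorname{cone}\mathcal E],\qquad\text{that is,}\qquad\operatorname{cl}\operatorname{cone}\mathcal E\ne V.\tag{2}$$

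**Definition 2.1** (see [3]) System (1) is *image convex* if $\mathcal K_y$ and $\mathcal H_y$ are linearly separable whenever they are disjoint.

Recall that $F(\cdot;y)$ is generalized $\mathcal A$-subconvexlike on $K$ if $\operatorname{qri}\mathcal A\ne\emptyset$ and $\operatorname{cone}\mathcal K+\operatorname{qri}\mathcal A$ is convex.

We need the following form of the classical extension theorem of Bauer and Namioka (see [11, Chapter V]).

**Lemma 2.1** *Let $S\subseteq V$ be a subspace, $N\subseteq V$ a convex cone, and $\mu$ a linear functional on $S$ with $\mu\le0$ on $N\cap S$. Suppose that*
$$p(v):=\inf\{\mu(u):u\in S,\ v-u\in N\}$$
*is bounded above near $0$. Then $p$ is the pointwise maximum of its linear minorants. Each of them is continuous, extends $\mu$, and is nonpositive on $N$.*

*Proof* By homogeneity, $p<+\infty$. Moreover $p$ is subadditive and $p(0)=0$, so $p$ is finite and sublinear. The Hahn–Banach theorem gives the first statement. The second follows because $p$ is bounded above near $0$, $p\le\mu$ on $S$, and $p\le0$ on $N$. □

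## 3 Directional Convexity Properties of the Extended Image

In this section we first introduce the weakened convexity hypothesis. We then prove the separation theorem on which Section 4 relies.

**Definition 3.1** A *direction set* is a nonempty set $\Delta\subseteq V$ with $\mathbb R\Delta=\Delta$. A set $M$ is *$\Delta$-convex* if $[u,v]\subseteq M$ whenever $u,v\in M$ and $u-v\in\Delta$.

This notion is standard; see, e.g., [12]. It is preserved by translations and by unions of chains.

**Definition 3.2** A *conic extension* of the image is a conic set $G$ such that $G+\mathcal A\subseteq G$ and $\operatorname{cl}G=\operatorname{cl}\operatorname{cone}\mathcal E$. The mapping $F(\cdot;y)$ is *$\mathcal A$-subconvexlike along $\Delta$* if its image has a $\Delta$-convex conic extension.

The sets $\operatorname{cone}_+\mathcal E$ and $\operatorname{cl}\operatorname{cone}\mathcal E$ are conic extensions, and so is $\operatorname{cone}\mathcal K+\operatorname{qri}\mathcal A$ if it is nonempty. Thus $\Delta=V$ gives the nearly subconvexlike mappings. For every conic extension $G$, the separating functionals are exactly the nonzero $\lambda\in V^*$ with $\lambda\le0$ on $G$.

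**Example 3.1** Let $V:=L^p([0,1],\mathbb R^2)$, $1\le p<\infty$, let $\mathcal H$ be the cone of nonnegative functions, and put
$$\Delta:=\{\varphi z:\varphi\in L^p([0,1]),\ z\in\mathbb R^2\}.$$
Let $I_1,I_2$ be the two halves of $[0,1]$, set $\xi_{ij}(v):=\int_{I_i}v_j$, and define
$$G:=\{v:\ \xi_{12}\le0,\ \ \xi_{21}\le0,\ \ \xi_{11}^+\xi_{22}^+\le\xi_{12}\xi_{21}\}.$$
This is a closed cone with $G+\mathcal A=G$. It is not convex, since it contains $(\chi_{I_1},0)$ and $(0,\chi_{I_2})$ but not their sum.

However, $G$ is $\Delta$-convex. Consider a segment with endpoints in $G$ and direction in $\Delta$. Along it, $\xi_{12},\xi_{21}\le0$, and $\det\xi$ is affine because $\xi$ moves in a direction of rank at most one. At a point of the segment outside $G$, the numbers $\xi_{11}$, $\xi_{22}$ and $\det\xi$ would all be positive. But $\det\xi\le0$ at both ends of the largest subsegment around that point on which $\xi_{11},\xi_{22}>0$, a contradiction.

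Hence the identity on $K:=G$ is $\mathcal A$-subconvexlike along $\Delta$ without being nearly subconvexlike.

**Definition 3.3** A direction set $\Delta$ is *linked at* $e\in\Delta\setminus\{0\}$ if $e$ and $-e$ lie in the same connected component of $\Delta\setminus L$, for every closed subspace $L$ of $\operatorname{span}\Delta$ that does not contain $e$ and has codimension at least two in $\operatorname{span}\Delta$.

**Proposition 3.1**

(i) *If $\Delta$ is a direction set, $e\neq0$ and $\Delta+\mathbb Re=\Delta$, then $\Delta$ is linked at $e$.*

(ii) *Let $S_0\subseteq V$ be a subspace and $\Phi:X_1\times X_2\to V$ a bilinear mapping. Then $\Delta:=S_0+\Phi(X_1\times X_2)$ is linked at each of its nonzero points.*

*Proof* Let $L$ be as in Definition 3.3, so that $\Delta\not\subseteq L+\mathbb Re$.

(i) Take $d\in\Delta\setminus(L+\mathbb Re)$. The plane spanned by $e$ and $d$ lies in $\Delta$ and meets $L$ only at $0$, and a punctured plane is connected.

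(ii) Suppose that $e$ and $-e$ lie in different components of $\Delta\setminus L$. These two components are exchanged by $v\mapsto-v$. Let $\Gamma$ be the intersection of their union with $L+\mathbb Re$. We claim that, for every subspace $S\subseteq\Delta$,
$$S\cap\Gamma\ne\emptyset\quad\Longrightarrow\quad S\subseteq L+\mathbb Re\ \text{ and }\ S\setminus L\subseteq\Gamma.\tag{3}$$
Let $d\in S\cap\Gamma$. Since $d$ and $-d$ lie in different components, the argument of (i) gives $S\subseteq L+\mathbb Rd=L+\mathbb Re$. A point of $S\setminus L$ has the form $l+sd$ with $l\in L$ and $s\ne0$. It is joined within $S\setminus L$ to $sd$, and hence to $d$ or $-d$. This proves (3).

If $S_0$ meets $\Gamma$, apply (3) to the subspaces $S_0+\mathbb R\Phi(a,b)$. This gives $\Delta\subseteq L+\mathbb Re$, a contradiction.

Otherwise, write $e\in S_0+\Phi(a_0,b_0)$. By (3) for $S_0+\mathbb R\Phi(a_0,b_0)$, we have $S_0\subseteq L$ and $\Phi(a_0,b_0)\in\Gamma$. Now apply (3) first to $\Phi(X_1\times\{b_0\})$ and then to $\Phi(\{a\}\times X_2)$. We obtain
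$$\Phi(\{a\}\times X_2)\subseteq L+\mathbb Re\qquad\text{whenever }\Phi(a,b_0)\notin L .$$
If $\Phi(a,b_0)\in L$, this inclusion holds for $a+a_0$ and for $a_0$, and therefore for $a$. Again $\Delta\subseteq L+\mathbb Re$, a contradiction. □

In the next two statements, $Z$ is an arbitrary real topological linear space.

**Lemma 3.1** *Let $M\subseteq Z$ be nonempty, open, conic and $\Delta$-convex, with $0\notin M$. Put $R(M):=\{r\in Z:M+r\subseteq M\}$.*

(i) *$R(M)$ is a closed convex cone containing $\Delta\cap M$.*

(ii) *If $r\in R(M)\setminus M$, then $M+\mathbb Rr$ is open, conic and $\Delta$-convex, and does not contain $0$.*

*Proof* (i) Clearly $R(M)$ is a convex cone. Let $r\in\operatorname{cl}R(M)$ and $v\in M$. Since $M$ is open, $v+r-r'\in M$ for some $r'\in R(M)$, and so $v+r\in M$. Thus $R(M)$ is closed.

Let $d\in\Delta\cap M$ and $v\in M$. For large $s>1$ we have $v+sd=s(d+v/s)\in M$. By $\Delta$-convexity, $v+d\in M$.

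(ii) The set $M+\mathbb Rr$ is conic, and it is the increasing union of the translates $M-sr$, $s>0$. Each translate is open and $\Delta$-convex, and it omits $0$ because $sr\notin M$. □

**Theorem 3.1** *Let $\Delta$ be a direction set that spans $Z$ and is linked at $e$. Let $G\subseteq Z$ be open, conic and $\Delta$-convex, with $e\in G$ and $0\notin G$. Then there is $\lambda\in Z^*$ with $\lambda<0$ on $G$. Given $x\in\operatorname{cl}(\Delta\cap G)\setminus G$, one can also require $\lambda(x)=0$.*

*Proof* By Zorn's lemma, $G$ is contained in a set $M$ that is maximal among the open, conic, $\Delta$-convex sets omitting $0$. Put $R:=R(M)$ and $L:=R\cap(-R)$, a closed subspace. Maximality and Lemma 3.1 (ii) give
$$R\setminus M\subseteq L.\tag{4}$$
Since $0\notin M$, we have $M\cap(-R)=\emptyset$. In particular $M\cap L=\emptyset$, so $e\notin L$. Also $-e\notin M$, because $e\in R$ by Lemma 3.1 (i).

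The set $\Delta\cap M$ is relatively open in $\Delta\setminus L$. It is also relatively closed: its closure lies in $R$ by Lemma 3.1 (i), and $R\setminus L\subseteq M$ by (4). It contains $e$ but not $-e$. As $\Delta$ is linked at $e$, the subspace $L$ has codimension one.

Let $\lambda\in Z^*$ have kernel $L$ and satisfy $\lambda(e)=-1$. If $l+se\in M$ with $l\in L$, then $se\in M$, so $s>0$. Hence $\lambda<0$ on $M\supseteq G$.

Finally, a point $x$ as in the statement lies in $R(G)\setminus G$. By Lemma 3.1 (ii), the first part applies to $G+\mathbb Rx$, and a functional that is negative on this set vanishes at $x$. □

**Remark 3.1** Let $f$ be continuous and positively homogeneous on a topological linear space, and convex along a spanning direction set $\Delta_0$. Apply Theorem 3.1 to its strict epigraph, with $\Delta:=\Delta_0\times\mathbb R$, $e:=(0,1)$ and $x:=(d,f(d))$, where $d\in\Delta_0$. This gives a linear minorant of $f$ that is exact at $d$. In finite dimension, this is the theorem of [9] for everywhere defined functions.

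## 4 Image Convexity under Directional Convexity

When $\mathcal A$ has empty interior, the conic extensions may have no interior points, and Theorem 3.1 does not apply directly. The role of an interior point will be taken by a subspace.

**Definition 4.1** A subspace $W\subseteq V$ is *dominating* if $(W\cap U)+\mathcal A$ is a neighbourhood of $0$ for every neighbourhood $U$ of $0$.

The space $V$ is always dominating, and so is $\mathbb Re$ for $e\in\operatorname{int}\mathcal A$. A dominating subspace satisfies $W+\mathcal A=V$. This has two consequences.

- No nonzero element of $\mathcal H^*$ vanishes on $W$.
- Every conic extension $G$ meets $W$. Indeed, if $v\in G$ and $-v=w+a$ with $w\in W$ and $a\in\mathcal A$, then $v+a\in G\cap W$.

**Definition 4.2** A direction set $\Delta$ is *admissible* for $\mathcal A$ if it contains a dominating subspace $W$ for which one of the following conditions holds.

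(A1) Every finite subset of $\operatorname{span}\Delta$ lies in a subspace $Z$ such that $\Delta\cap Z$ spans $Z$ and is linked at some point of $W\cap\operatorname{int}_Z(\mathcal A\cap Z)$.

(A2) $\Delta+W=\Delta$.

A direction set that is linked at some $e\in\operatorname{int}\mathcal A$ satisfies (A1), with $W=\mathbb Re$ and $Z=\operatorname{span}\Delta$. Proposition 5.1 verifies (A1) for a cone with empty interior.

**Proposition 4.1** *Let $\Delta$ be admissible, with $W$ as in Definition 4.2, and put $V_0:=\operatorname{span}\Delta$. Let $G$ be a $\Delta$-convex conic extension, and let $\mu\in W^*\setminus\{0\}$ be nonpositive on $G\cap W$. Then $\mu\le0$ on $W\cap\operatorname{conv}(G\cap V_0)$.*

*Proof* Assume (A1), and let $w\in W\cap\operatorname{conv}(G\cap V_0)$. Since $G$ is conic, $w=u_1+\dots+u_n$ with $u_j\in G\cap V_0$. Let $Z$ and $e\in W\cap\operatorname{int}_Z(\mathcal A\cap Z)$ be given by (A1) for these points. Put
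$$M:=(G\cap Z)+\operatorname{int}_Z(\mathcal A\cap Z)=\bigcup_{s>0}\big((G\cap Z)+se\big)\subseteq G.$$
The equality holds because $a-se\in\mathcal A\cap Z$ for each $a\in\operatorname{int}_Z(\mathcal A\cap Z)$ and all small $s$. The sets in the union increase as $s\downarrow0$. Hence $M$ is open in $Z$, conic and $(\Delta\cap Z)$-convex. Its closure contains each $u_j$. It also contains $e=\varepsilon u_1+(e-\varepsilon u_1)$, where $\varepsilon>0$ is small.

It follows that $\{t:w+te\in M\}$ is an interval $]t_0,+\infty[$, with $-\infty\le t_0<+\infty$. Suppose that $t_0>0$. Since $w+\mathbb Re\subseteq W\subseteq\Delta$, the point $x:=w+t_0e$ lies in $\operatorname{cl}(\Delta\cap M)\setminus M$. In particular $M\ne Z$, so $0\notin M$. Theorem 3.1 gives $\lambda\in Z^*$ with $\lambda<0$ on $M$ and $\lambda(x)=0$. But
$$\lambda(x)=\sum_j\lambda(u_j)+t_0\lambda(e)<0,$$
a contradiction. Thus $w+te\in G\cap W$ for all $t>0$, and so $\mu(w)\le0$.

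Assume now (A2). Put $W_-:=\{w\in W:\mu(w)<0\}$ and $M:=(G\cap V_0)+W_-$. This set is conic, and it omits $0$ because $\mu\le0$ on $G\cap W$. If two of its points $g_1+w_1$ and $g_2+w_2$ differ by an element of $\Delta$, then $g_1-g_2\in\Delta+W=\Delta$. Hence $M$ is $\Delta$-convex.

To see that $M$ is open in $V_0$, let $g\in G\cap V_0$ and $w\in W_-$. Choose a neighbourhood $U$ of $0$ with $w+(W\cap U)\subseteq W_-$. Since $W\subseteq V_0$,
$$g+w+\big(((W\cap U)+\mathcal A)\cap V_0\big)\subseteq M.$$

Fix $e\in W_-$. For $c\in G\cap W$ and small $\varepsilon>0$, we have $e=\varepsilon c+(e-\varepsilon c)\in M$. By Proposition 3.1 (i) and Theorem 3.1, some $\lambda\in V_0^*$ is negative on $M$. Then $\lambda\le0$ on $G\cap V_0$ and on $W_-$, and $\lambda(e)<0$. So $\lambda|_W$ is a positive multiple of $\mu$, and the conclusion follows. □

We can now prove the main result. In (ii) and (iii), the set $\mathcal H$ is fixed, while $K$ and $F$ are arbitrary.

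**Theorem 4.1** *Let $\Delta$ be admissible for $\mathcal A=-\operatorname{cl}\mathcal H$, with $W$ as in Definition 4.2. The following statements are equivalent.*

(i) *Two elements of $\mathcal H^*$ that coincide on $\Delta$ are equal. (This holds, in particular, if $\Delta$ is total.)*

(ii) *Whenever $F(\cdot;y)$ is $\mathcal A$-subconvexlike along $\Delta$, the sets $\mathcal K$ and $\mathcal H$ are linearly separable iff* (2) *holds.*

(iii) *Whenever $F(\cdot;y)$ is $\mathcal A$-subconvexlike along $\Delta$,* (1) *is impossible and* (2) *holds, the sets $\mathcal K$ and $\mathcal H$ are linearly separable.*

*Moreover, suppose that* (i) *holds and that $G$ is a $\Delta$-convex conic extension. Then every $\mu\in W^*\setminus\{0\}$ that is nonpositive on $G\cap W$ extends to a separating functional.*

*Proof* We begin with the last statement. Put $V_0:=\operatorname{span}\Delta$ and consider the convex cone
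$$N:=\mathcal A+\big(\operatorname{conv}(G\cap V_0)\cup\{0\}\big).$$
We show that $\mu(w)\le0$ for $w\in N\cap W$. If $w=a+b$ with $a\in\mathcal A$ and $b\in\operatorname{conv}(G\cap V_0)$, then $a\in V_0$. Hence $w\in\operatorname{conv}(G\cap V_0)$, and Proposition 4.1 applies. If $w\in\mathcal A$, then $c+tw\in G\cap W$ for $c\in G\cap W$ and all $t>0$, so again $\mu(w)\le0$.

Choose a neighbourhood $U$ of $0$ with $\mu\le1$ on $W\cap U$. The function $p$ of Lemma 2.1, with $S=W$, is at most $1$ on the neighbourhood $(W\cap U)+\mathcal A$. Therefore $\mu$ extends to some $\lambda\in\mathcal H^*$ with $\lambda\le0$ on $G\cap V_0$.

It remains to pass from $G\cap V_0$ to $G$. The function
$$q(v):=\inf\{\lambda(u):u\in V_0,\ v-u\in\mathcal A\}$$
is also at most $1$ on $(W\cap U)+\mathcal A$. By Lemma 2.1, its linear minorants belong to $\mathcal H^*$ and agree with $\lambda$ on $V_0$. By (i) they all equal $\lambda$, so $q=\lambda$.

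Let $v\in G$. If $u\in V_0$ and $-v-u\in\mathcal A$, then $-u\in G\cap V_0$, and so $\lambda(u)\ge0$. Thus $\lambda(-v)=q(-v)\ge0$, and $\lambda$ is a separating functional.

(i)⇒(ii). We already know that (2) is necessary. Assume (2), and let $G$ be a $\Delta$-convex conic extension. The set $G\cap W$ is nonempty and conic, and it is convex because $W\subseteq\Delta$. It is not dense in $W$, since otherwise $\operatorname{cl}G\supseteq W+\mathcal A=V$. Hence some $\mu\in W^*\setminus\{0\}$ is nonpositive on it, and the first part of the proof applies.

(ii)⇒(iii) is obvious.

(iii)⇒(i). Suppose that two distinct functionals $\lambda_1,\lambda_2\in\mathcal H^*$ coincide on $\Delta$. Their common restriction to $W$ is nonzero, so they are linearly independent. Let $F(\cdot;y)$ be the identity on
$$K:=\{v\in V:\min(\lambda_1(v),\lambda_2(v))<0\}.$$
Then $K\cap\mathcal H=\emptyset$, $K$ is a conic extension of itself, and $\operatorname{cl}K\ne V$. The function $\min(\lambda_1,\lambda_2)$ is affine along every direction of $\Delta$, so $K$ is $\Delta$-convex. By linear independence, $K+K=V$. Hence there is no separating functional, and (iii) fails. □

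**Corollary 4.1** *For each $y\in Y$, let $\Delta_y$ be admissible for $\mathcal A_y$, with subspace $W_y$, and let it satisfy Theorem* 4.1 (i). *Suppose that, for each $y$, one of the following conditions holds:*

(a) *$F(\cdot;y)$ is $\mathcal A_y$-subconvexlike along $\Delta_y$, and* (2) *holds;*

(b) *$F(\cdot;y)$ is $\mathcal A_y$-subconvexlike along $\Delta_y$, and $\operatorname{int}\mathcal H_y\ne\emptyset$;*

(c) *$\dim W_y<\infty$, $\ \emptyset\ne-\operatorname{qri}\mathcal A_y\subseteq\mathcal H_y\setminus\{0\}$, and $\operatorname{cone}\mathcal K_y+\operatorname{qri}\mathcal A_y$ is $\Delta_y$-convex.*

*Then system* (1) *is image convex.*

*Proof* Let $\mathcal K\cap\mathcal H=\emptyset$. Case (a) is contained in Theorem 4.1.

In case (b), $\operatorname{int}\mathcal H-\mathcal A\subseteq\mathcal H$. So the open conic set $\operatorname{int}\mathcal H$ misses $\operatorname{cone}_+\mathcal E$ and its closure, and (2) holds.

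In case (c), the conic extension $G:=\operatorname{cone}\mathcal K+\operatorname{qri}\mathcal A$ omits $0$. Since $W$ is finite dimensional, some $\mu\in W^*\setminus\{0\}$ is nonpositive on the nonempty convex set $G\cap W$. The last statement of Theorem 4.1 completes the proof. □

**Remark 4.1** For $\Delta_y=W_y=V$, case (a) contains [3, Theorem 4.3], and cases (b) and (c) contain [3, Theorem 4.2] for locally convex $V$. The latter theorem allows any convex cone $\mathcal A'$ with $\mathcal H-\mathcal A'=\mathcal H$. This is covered too: adding $-\operatorname{int}\mathcal H$ to the convex set $\operatorname{cone}\mathcal K+\operatorname{int}\mathcal A'$ shows that $\operatorname{cone}\mathcal K-\operatorname{int}\mathcal H$ is convex. In finite dimension the same holds with relative interiors.

The next example shows that admissibility cannot be dropped, even for total direction sets.

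**Example 4.1** Let $\mathcal H:=\mathbb R^3_{++}$, and let $F(\cdot;y)$ be the identity on $K:=\{v\in\mathbb R^3:\min(v_1,v_2)<0\}$. The system is impossible and (2) holds, but there is no separating functional. Yet $K$ is convex along each of the following total direction sets:

- $\mathcal A\cup(-\mathcal A)$, which contains $\operatorname{int}\mathcal A$;
- $\{v:v_1v_2=0\}$, which is linked at the boundary point $(0,0,-1)$ of $\mathcal A$.

In view of [3] and [9], one might expect that convexity along a total family of planes through a quasi interior point of $\mathcal A$ is enough. In separable Banach spaces this fails for every cone with empty interior.

**Theorem 4.2** *Let $V$ be a separable Banach space, and let $W$ be a finite dimensional subspace such that $W+\mathcal A$ is dense. The following statements are equivalent.*

(i) *$W$ is dominating.*

(ii) *Statement* (iii) *of Theorem* 4.1 *holds for every total direction set $\Delta$ with $\Delta+W=\Delta$.*

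*In particular, if $W=\mathbb Re$ with $e\in\operatorname{qi}\mathcal A$, then* (ii) *holds iff $e\in\operatorname{int}\mathcal A$.*

The proof adds up a sequence of three dimensional functions. The first lemma provides these functions, and the second places them in $V$.

**Lemma 4.1** *For each $\varepsilon\in\,]0,1[$ there is a positively homogeneous function $f_\varepsilon:\mathbb R^3\to\mathbb R$ with the following properties:*

(i) *$f_\varepsilon$ is convex along three linearly independent directions;*

(ii) *for all $u,h\in\mathbb R^3$, we have $f_\varepsilon(u+h)-f_\varepsilon(u)=\langle s,h\rangle$ for some $s\in[0,2]\times[-2,2]^2$;*

(iii) *$f_\varepsilon(a,b,c)\ge-\varepsilon|a|-2|b|-2|c|$, and $f_\varepsilon(-1,\pm1,0)=-1/2$.*

*Proof* Put
$$\rho:=-a-\sqrt{\varepsilon^2a^2+b^2},\qquad Q:=\sqrt{c^2+(\rho^+)^2},\qquad P:=2|c|+\tfrac14(|a|+|b|),$$
and define $f_\varepsilon:=a+\max(Q,P)$.

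(i) On the compact set of unit vectors where $Q\ge P$, we have $\rho>0$ and hence $a<0$. So $Q$ is smooth near this set, and $\partial_c^2Q=\rho^2/Q^3>0$ on it. Let $d$ be close enough to $(0,0,1)$. By compactness and homogeneity, the second derivative of $Q$ in the direction $d$ is positive near every nonzero point where $Q\ge P$. Near every other nonzero point, $\max(Q,P)=P$.

Hence $\max(Q,P)$ is locally convex, and so convex, on each line of direction $d$ that misses $0$. On $\mathbb Rd$ it is convex because it is nonnegative and positively homogeneous. Three such directions $d$ can be chosen linearly independent.

(ii) We have $\rho^+=0$ for $a\ge0$, and $\partial_a\rho\in[-1,0]$ for $a<0$. Also $\rho$ is $1$-Lipschitz in $b$. Thus $\max(Q,P)$ is $1$-Lipschitz in $a$ and in $b$, and $2$-Lipschitz in $c$. Now change one coordinate at a time.

(iii) Directly from the definition, $f_\varepsilon(a,0,0)\ge-\varepsilon|a|$, and (ii) gives the inequality. At $(-1,\pm1,0)$ we have $Q=0$ and $P=1/2$. □

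**Lemma 4.2** *Under the assumptions of Theorem* 4.2, *suppose that $W$ is not dominating. Let $Z$ be a finite dimensional subspace, $N$ a closed subspace of finite codimension, and $r\in\,]0,1[$. Then there are $\gamma\in\mathcal H^*$, $\delta\in N$ and a continuous linear surjection $J=(\xi,\eta,\zeta):V\to\mathbb R^3$, vanishing on $Z$, such that*
$$J\delta=(-1,0,0),\qquad\|\delta\|\le r,\qquad\|\gamma\|+2\|\eta\|+2\|\zeta\|\le r,\tag{5}$$
$$\gamma+s_1\xi+s_2\eta+s_3\zeta\in\mathcal H^*\qquad\forall s\in[0,2]\times[-2,2]^2.\tag{6}$$

*Proof* Let $B_V$ and $B_W$ be the closed unit balls of $V$ and $W$. Suppose that, for some $c>0$, we had $\|\lambda\|\le c\|\lambda|_W\|$ for all $\lambda\in\mathcal H^*$. The set $cB_W+\mathcal A$ is closed and convex, so the separation theorem would give $B_V\subseteq cB_W+\mathcal A$. Then $W$ would be dominating.

Hence there are $\lambda_k\in\mathcal H^*$ with $\|\lambda_k\|=1$ and $\lambda_k|_W\to0$. Every weak\* cluster point of this sequence is nonpositive on the dense set $W+\mathcal A$. Thus $\lambda_k\to0$ weak\*.

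Choose $\beta_1,\dots,\beta_l\in\mathcal H^*$ whose restrictions to $Z$ form a basis of the span of $\{\lambda|_Z:\lambda\in\mathcal H^*\}$, and put $\beta:=\sum_i\beta_i$. Write $\lambda_k|_Z=\sum_it_{ki}\beta_i|_Z$, so that $t_{ki}\to0$ as $k\to\infty$. The functionals $\nu_k:=\lambda_k-\sum_it_{ki}\beta_i$ vanish on $Z$, tend weak\* to $0$, and satisfy $\|\nu_k\|\to1$. For each $\sigma>0$ and all sufficiently large $k$,
$$\beta+s\nu_k=s\lambda_k+\sum_i(1-st_{ki})\beta_i\in\mathcal H^*\qquad\forall s\in[0,\sigma].\tag{7}$$

No tail of $(\nu_k)$ lies on a line. So there are two linearly independent terms $\nu',\nu''$ satisfying (7) with $\sigma=4$. Put
$$\eta:=\tau\nu',\qquad\zeta:=\tau\nu'',\qquad\gamma:=\tau(3\beta+2\nu'+2\nu''),$$
where $\tau>0$ is so small that the last inequality in (5) holds.

Let $\Pi$ be a continuous projection onto $N':=N\cap\ker\eta\cap\ker\zeta$. Since $I-\Pi$ has finite rank, $\|\nu_k\circ\Pi\|\to1$. Hence $\|\nu_k|_{N'}\|>\kappa:=1/(2\|\Pi\|)$ for large $k$. Take such a $k$ for which (7) holds with $\sigma=2/(\tau\kappa r)$, and put $\xi:=\nu_k/(\kappa r)$.

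As $\|\xi|_{N'}\|>1/r$, there is $\delta\in N'$ with $\xi(\delta)=-1$ and $\|\delta\|\le r$. This gives (5). Since $\eta$ and $\zeta$ are linearly independent, it also shows that $J$ is onto. Finally, the functional in (6) equals
$$(\tau\beta+s_1\xi)+\tau\big(\beta+(2+s_2)\nu'\big)+\tau\big(\beta+(2+s_3)\nu''\big),$$
and each term lies in $\mathcal H^*$ by (7). Taking $s=0$ gives $\gamma\in\mathcal H^*$. □

*Proof of Theorem 4.2* The implication (i)⇒(ii) follows from Theorem 4.1 and (A2). If $e\in\operatorname{qi}\mathcal A$, then $\mathbb Re+\mathcal A$ is dense and $[-e,e]+\mathcal A=\mathcal A-e$. So $\mathbb Re$ is dominating iff $e\in\operatorname{int}\mathcal A$. It remains to show that (ii) fails when $W$ is not dominating.

*Step 1: the operators.* Let $(v_n)$ be dense in $V$, and put $Z_0:=W$ and $N_0:=V$. We construct subspaces such that
$$X_1+\dots+X_n\subseteq Z_n,\qquad V=X_1+\dots+X_n+N_n.$$
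At step $n$, apply Lemma 4.2 to $Z_{n-1}$, $N_{n-1}$ and $r=2^{-n}$. This gives $\gamma_n$, $\delta_n$ and $J_n=(\xi_n,\eta_n,\zeta_n)$. Since $J_n$ vanishes on $Z_{n-1}$, it maps $N_{n-1}$ onto $\mathbb R^3$.

Choose a subspace $X_n\subseteq N_{n-1}$ that contains $\delta_n$ and is mapped bijectively onto $\mathbb R^3$ by $J_n$. Put $N_n:=N_{n-1}\cap\ker J_n$. Choose $w_n\in N_n$ with $v_n-w_n\in X_1+\dots+X_n$, and put $Z_n:=Z_{n-1}+X_n+\mathbb Rw_n$.

By construction, $J_j$ vanishes on $W$, on every $w_n$, and on $X_n$ for $n\ne j$. The subspace $Z_\infty:=\bigcup_nZ_n$ is dense.

*Step 2: the system.* Put $\varepsilon_n:=2^{-n}/\|\xi_n\|$, which lies in $]0,1[$ by (5). Let $\Sigma_n\subseteq\mathbb R^3$ be the union of the three lines through $0$ given by Lemma 4.1 (i) for $f_{\varepsilon_n}$. Define
$$\Delta:=\{v\in V:J_nv\in\Sigma_n\ \text{for all }n\}.$$
This direction set satisfies $\Delta+W=\Delta$. It contains every $w_n$ and a basis of every $X_n$, so it is total.

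Fix $\gamma_0\in\mathcal H^*$ with $\|\gamma_0\|=2$, and put
$$\phi_n:=\gamma_n+f_{\varepsilon_n}\circ J_n,\qquad\phi:=\gamma_0+\sum_{n\ge1}\phi_n .$$
By (5) and Lemma 4.1 (iii), $\phi_n\ge-2^{1-n}\|\cdot\|$. Hence $\phi:V\to\,]-\infty,+\infty]$ is well defined and lower semicontinuous. It is positively homogeneous and convex along $\Delta$. By (6) and Lemma 4.1 (ii),
$$\phi(v+a)\le\phi(v)\qquad\forall v\in V,\ a\in\mathcal A .$$
In particular, $\phi\ge\phi(0)=0$ on $\mathcal H$.

The functional $\gamma:=\sum_{n\ge0}\gamma_n\in\mathcal H^*$ is nonzero. Since $W+\mathcal A$ is dense, $\gamma$ does not vanish on $W$. Choose $\bar w\in W$ with $\gamma(\bar w)=-1$. Then $\phi(v+t\bar w)=\phi(v)-t$ for all $v\in V$ and $t\in\mathbb R$.

Let $F(\cdot;y)$ be the identity on $K:=\{v:\phi(v)<0\}$. The system is impossible, and $K$ is a $\Delta$-convex conic extension of itself. Its closure $\{v:\phi(v)\le0\}$ omits $-\bar w$, so (2) holds.

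*Step 3: separation fails.* Let $\lambda\in V^*$ be nonpositive on $K$, and put $\theta:=-\lambda(\bar w)\ge0$. For $u\in Z_\infty$, the value $\phi(u)$ is finite and $u+\phi(u)\bar w\in\operatorname{cl}K$. Hence $\lambda\le\theta\phi$ on $Z_\infty$.

Let $u_n^\pm\in X_n$ satisfy $J_nu_n^\pm=(-1,\pm1,0)$. Then $u_n^++u_n^-=2\delta_n$ and $\phi(u_n^\pm)=\gamma(u_n^\pm)-1/2$. Therefore
$$2\lambda(\delta_n)\le\theta\,(2\gamma(\delta_n)-1).$$
Since $\delta_n\to0$, we get $\theta=0$. So $\lambda\le0$ on the dense subspace $Z_\infty$, and $\lambda=0$. □

## 5 Applications

### 5.1 Applications to Vector Quasi Optimization Problems

Let $\mathcal Y$ and $\mathcal Z$ be Hausdorff locally convex spaces, $f:K\to\mathcal Y$ and $g:K\times K\to\mathcal Z$. Let $C(y)\subseteq\mathcal Y$ and $D(y)\subseteq\mathcal Z$ be closed convex cones, with $C(y)$ pointed and $\operatorname{qri}C(y)\ne\emptyset$. As in [3, Section 5.1], consider the problem
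$$\min\nolimits_{C(y)}f(x)\quad\text{s.t.}\quad x\in K,\ \ g(x,y)\in D(y).$$
Put $F(x;y):=(f(y)-f(x),g(x,y))$ and $\mathcal H_y:=\operatorname{qri}C(y)\times D(y)$. A point $y\in K$ with $g(y,y)\in D(y)$ is a weak vector quasi minimum point if (1) is impossible. The Lagrangian is
$$L_{y,\theta}(\lambda,x):=\langle\theta,f(x)\rangle-\langle\lambda,g(x,y)\rangle .$$
The next result weakens the convexity assumptions of [3, Theorem 5.2].

**Theorem 5.1** *Let $y$ be a weak vector quasi minimum point, and let $F(\cdot;y)$ be $\mathcal A_y$-subconvexlike along a total admissible direction set. Then* (2) *holds iff there is a nonzero pair $(\theta^*,\lambda^*)\in C(y)^*\times D(y)^*$ such that*
$$L_{y,\theta^*}(\lambda,y)\le L_{y,\theta^*}(\lambda^*,y)\le L_{y,\theta^*}(\lambda^*,x)\qquad\forall(\lambda,x)\in D(y)^*\times K.\tag{8}$$
*If $C(y)$ and $D(y)$ have interior points, such a pair exists.*

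*Proof* A nonzero pair in $C(y)^*\times D(y)^*$ is a separating functional iff
$$\langle\theta^*,f(y)-f(x)\rangle+\langle\lambda^*,g(x,y)\rangle\le0\qquad\forall x\in K.\tag{9}$$
Since $g(y,y)\in D(y)$, both (8) with $\lambda=0$ and (9) with $x=y$ imply $\langle\lambda^*,g(y,y)\rangle=0$. Given this equality, the first inequality in (8) holds, and the second one is (9). Now apply Theorem 4.1 and Corollary 4.1 (b). □

### 5.2 Applications to Vector Dynamic Variational Inequalities

Let $\mathscr T$ be a nondegenerate compact interval, $1\le p<\infty$ and $1/p+1/q=1$. Put $E_m:=L^p(\mathscr T,\mathbb R^m)$, let $D_m$ be its cone of nonnegative functions, and write $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$. In $V:=\mathbb R^k\times E_m$, consider
$$\Delta_1:=\mathbb R^k\times\{\varphi z:\varphi\in E_1,\ z\in\mathbb R^m\},\qquad W_1:=\mathbb R^k\times\{\varphi\mathbf 1:\varphi\in E_1\}.$$
Along a direction of $\Delta_1$, all $m$ constraints vary with the same time profile.

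**Proposition 5.1** *Let $C\subseteq\mathbb R^k$ be a closed convex cone with $\operatorname{int}C\ne\emptyset$. Then $\Delta_1$ spans $V$ and is admissible for $\mathcal A=-(C\times D_m)$, with subspace $W_1$.*

*Proof* Clearly $\Delta_1$ spans $V$. For $(r,v)\in V$, put $\varphi:=\sum_i|v_i|$. Then $(r,v)-(r,\varphi\mathbf 1)\in\mathcal A$ and $\|\varphi\|\le\sum_i\|v_i\|$. So $W_1$ is dominating.

Take finitely many points $(r^j,v^j)\in V$, and put $\varphi_0:=1+\sum_{i,j}|v_i^j|$. Let $X_0$ be the span of $\varphi_0$ and all the $v_i^j$, and put $Z:=\mathbb R^k\times X_0^m$. This space is finite dimensional, and each element of $X_0$ is bounded in absolute value by a multiple of $\varphi_0$. Hence, for $c\in\operatorname{int}C$,
$$e:=-(c,\varphi_0\mathbf 1)\in W_1\cap\operatorname{int}_Z(\mathcal A\cap Z).$$
The set $\Delta_1\cap Z=\mathbb R^k\times\{\varphi z:\varphi\in X_0,\ z\in\mathbb R^m\}$ spans $Z$, and it is linked at $e$ by Proposition 3.1 (ii). Thus (A1) holds. □

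Let $K\subseteq E_n$ and $g:K\to E_m$ be arbitrary, and put $\Omega:=\{x\in K:g(x)\in D_m\}$. Any equality constraints are included in $K$. For $y\in K$, let $T(y):E_n\to\mathbb R^k$ be linear and continuous, and let $C(y)$ be a closed pointed convex cone with interior points. The vector dynamic variational inequality (see [3, Section 5.2]) asks for $y\in\Omega$ such that
$$T(y)(x-y)\notin C(y)\setminus\{0\}\qquad\forall x\in\Omega .$$
Put $F(x;y):=(T(y)(x-y),g(x))$ and $\mathcal H_y:=(C(y)\setminus\{0\})\times D_m$. A *multiplier* is a nonzero pair $(\theta,U)\in C(y)^*\times D_m^*$ such that
$$\langle\theta,T(y)(x-y)\rangle+\int_{\mathscr T}\langle U(t),g(x)(t)\rangle\,dt\le0\qquad\forall x\in K .$$

**Theorem 5.2** *Let $y$ be a solution, and suppose that the image has a $\Delta_1$-convex conic extension $G$.*

(i) *A multiplier exists iff* (2) *holds.*

(ii) *Let $(\theta,\psi)\in\mathbb R^k\times L^q(\mathscr T)$ be nonzero. There is a multiplier $(\theta,U)$ with $U_1+\dots+U_m=\psi$ iff*
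$$\langle\theta,r\rangle+\int_{\mathscr T}\psi\varphi\,dt\le0\qquad\text{whenever }(r,\varphi\mathbf 1)\in G .$$

*Proof* The multipliers are the separating functionals, and the restriction of $(\theta,U)$ to $W_1$ is represented by $(\theta,\sum_iU_i)$. Both statements therefore follow from Proposition 5.1 and Theorem 4.1. □

### 5.3 Applications to Differential Inclusions

In the last application, directional convexity is not assumed but comes from the structure of the problem.

Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and bounded, and let $S\subseteq\mathbb R^{m\times n}$ be open. We use the following special case of a theorem of Müller and Šverák [13, Theorem 3.1]. If $0$ lies in the rank-one convex hull of a compact subset of $S$, then there is a Lipschitz mapping $u:\operatorname{cl}\Omega\to\mathbb R^m$ with
$$\nabla u\in S\ \text{ a.e. in }\Omega,\qquad u=0\ \text{ on }\operatorname{bd}\Omega.\tag{10}$$

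**Theorem 5.3** *Let $S\subseteq\mathbb R^{m\times n}$ be an open conic set, not necessarily convex, that contains a matrix of rank one. Then* (10) *has no Lipschitz solution iff there is a matrix $B$ with $\langle B,\xi\rangle<0$ for all $\xi\in S$.*

*Proof* A solution satisfies $\int_\Omega\nabla u=0$, which is impossible if $B$ exists.

Conversely, suppose that no such $B$ exists. The set $\Delta$ of matrices of rank at most one spans $\mathbb R^{m\times n}$, and it is linked at each of its nonzero points by Proposition 3.1 (ii). Put $S_0:=S$, and let $S_{j+1}$ be the union of all segments with endpoints in $S_j$ and direction in $\Delta$. These sets are increasing and conic. They are open, as one sees by translating the segments. Hence $G:=\bigcup_jS_j$ is open, conic and $\Delta$-convex, and Theorem 3.1 forces $0\in G$.

Thus $0$ is obtained from a finite subset of $S$ by finitely many convex combinations in rank-one directions. Every rank-one convex function that is nonpositive on this subset is therefore nonpositive at $0$. In other words, $0$ lies in its rank-one convex hull, and (10) has a solution. □

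The matrix of rank one is needed. For $S:=\{\xi\in\mathbb R^{2\times2}:\det\xi>0\}$, system (10) is impossible because $\int_\Omega\det\nabla u=0$, and no $B$ exists because $S=-S$.

## 6 Conclusions

The image convexity theorems of [3] remain valid in locally convex spaces when convexity is required only along an admissible direction set that distinguishes the elements of the dual cone. Among admissible sets, this last condition is also necessary. For cones with empty interior the result rests on a dominating subspace, which in separable Banach spaces cannot be replaced by a quasi interior point. We have not determined whether Theorem 4.2 extends to infinite dimensional subspaces $W$.
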